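\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}

\title{For Large $k$, Degree Heuristics with Unlimited Time\\
and Memory Reach Half the Random $k$-SAT Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-backtracking heuristics for random $k$-SAT that have
unlimited time and memory, but see only each literal's total degree and its
degrees in clauses of lengths $1,\dots,\ell$. We prove that the largest
density such a heuristic can solve is asymptotic to
$\frac{\ell}{2k}\,2^k\ln 2$ as $\ell\to\infty$, uniformly in $k\geq\ell$.
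For $\ell=k$ this is asymptotically half the satisfiability threshold.
\end{abstract}

\section{Introduction}

Many algorithms for random satisfiability set one variable at a time, never
undo a choice, and are guided by counts of literal occurrences. Their input is
the formula $F_k(n,cn)$ of density $c$, made of $m=\lfloor cn\rfloor$
independent clauses, each uniform among the $2^k\binom nk$ clauses on $k$
distinct variables. The density up to which this formula is a.a.s.\
(asymptotically almost surely) satisfiable is $2^k\ln2-O(k)$, by Achlioptas and
Peres~\cite{AP}. Its exact value was found for large $k$ by Ding, Sly and
Sun~\cite{DSS}, and for all $k\geq3$ in a recent preprint of Achlioptas and
Vorobyev~\cite{AV}.

For $k=3$, heuristics have improved as they were given more counts to look at.
Frieze and Suen~\cite{FS} reached density 3.003 by satisfying a shortest
clause. Achlioptas and Sorkin~\cite{AS} optimized over ``myopic'' rules setting
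one or two variables at a time, and reached 3.26. Kaporis, Kirousis and
Lalas~\cite{KKL} reached 3.42 by selecting a literal of largest degree. Using
the degrees of both literals of a variable, they and, independently, Hajiaghayi
and Sorkin~\cite{HS} reached 3.52. Hajiaghayi and Sorkin proposed as a next
step to count occurrences separately for each clause length, and asked how
variables should then best be selected and set.

For large $k$, the classical short-clause rules reach densities of order
$2^k/k$ \cite{CF,CR,FS}. Coja-Oghlan's algorithm \textsf{Fix}~\cite{Fix}, which
reads the clauses and revises an assignment, reaches about $2^k\ln k/k$. There
are negative results for belief propagation guided decimation~\cite{BP}, for
sequential local algorithms on the not-all-equal problem~\cite{GS}, and for
low-degree polynomials, which Bresler and Huang~\cite{BH} showed to fail at
about $4.911\cdot2^k\ln k/k$. Alekhnovich, Hirsch and Itsykson~\cite{AHI}
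restricted what a branching heuristic may see rather than what it may compute,
and proved exponential lower bounds on specially constructed satisfiable
formulas. We take the same viewpoint for random formulas, and ask how far
degree information can carry a heuristic that makes the best possible use
of it.

\section{Result, significance, and open problems}

When a variable is set, satisfied clauses are removed and false literals are
deleted from the others. The remaining clauses are \emph{live}. For a literal
$y$, let $d(y)$ be its number of occurrences in live clauses, and $d_j(y)$ its
number of occurrences in those of current length $j$. A \emph{heuristic of
horizon $\ell$} irrevocably sets one variable in each \emph{move}. Before each
move it is shown the table of values
\[
  d(y),\ d_1(y),\ \dots,\ d_\ell(y)
\]
for all unset literals $y$, and nothing else. It may remember earlier tables,
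use randomness, and compute without limit. It \emph{succeeds} if its final
assignment satisfies the formula. The algorithm of~\cite{HS}, which uses total
degrees and unit clauses, has horizon~1. The refinement proposed there
corresponds to horizon~$k$.

\begin{theorem}\label{main}
For every $\eps>0$ there is an $\ell_0$ such that the following holds for all
fixed $k\geq\ell\geq\ell_0$ and $c>0$. Let
\[
  c_{k,\ell}=\frac{\ell}{2k}\,2^k\ln2 .
\]
\begin{itemize}
\item[(a)] If $c\leq(1-\eps)c_{k,\ell}$, some heuristic of horizon $\ell$
succeeds on $F_k(n,cn)$ a.a.s.
\item[(b)] If $c\geq(1+\eps)c_{k,\ell}$, every heuristic of horizon $\ell$
succeeds on $F_k(n,cn)$ with probability $e^{-\Omega(n)}$.
\end{itemize}
\end{theorem}

The theorem has two consequences for large $k$.

First, splitting the degrees by clause length is worth a factor of order $k$.
A heuristic of horizon~1 also has horizon $\ell_0$, so no selection rule takes
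the $k$-SAT version of the algorithm of~\cite{HS} beyond a constant times
$2^k/k$. The density reached by \textsf{Fix} is passed at a horizon of about
$2\log_2k$. The full table gives asymptotically half the satisfiability
threshold, and no more. It is the horizon that matters here, and not the
number of parameters: the heuristic in (a) uses just one number per literal,
while for $\ell<k$ our proof of (b) allows the heuristic to read every clause
of length at most $\ell$.

Second, any obstacle to degree heuristics at the densities in (a) is
computational. Our heuristic takes polynomial time except for a single sampling
step, which we perform by exhaustive enumeration. If $\mathrm P=\mathrm{NP}$,
that step too can be done in randomized polynomial time with negligible
error~\cite{JVV}. So a proof that all polynomial-time heuristics of horizon
$\ell$ fail at such a density would show that $\mathrm P\neq\mathrm{NP}$.

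The two factors in $c_{k,\ell}$ have separate causes. Successive tables reveal
the clauses of length up to about $\ell$, but the clauses that matter become
this short only when a fraction $\ell/k$ of the variables is left. The factor
$1/2$ is the price of planning an assignment that can still be repaired when
further clauses come into view. It matches the prediction of Braunstein,
Dall'Asta, Semerjian and Zdeborov\'a~\cite{BDSZ}, made with the cavity method,
that unfrozen solutions exist up to half the satisfiability threshold.
(Achlioptas and Ricci-Tersenghi~\cite{AR} proved that all solutions are frozen
above about $4/5$ of it.) The layers and blocks used below are coarse versions
of the whitening process studied in those papers.

The theorem says nothing about small $k$, and the best density for $k=3$ remains
open. It would also be interesting to know whether a polynomial-time heuristic
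of horizon $k$ can match \textsf{Fix}.

\paragraph{Conventions.}
We may assume $\eps\leq1/10$, and we put $\eta=\eps/10$ and $\nu=n/k$. A
heuristic for one density gives a heuristic for any lower density: generate
extra random clauses privately and add their degrees to the table. So we may
assume equality in (a) and (b), that is,
\[
  c=r\,2^k/k,\qquad r=(1\mp10\eta)\,\tfrac{\ln 2}{2}\,\ell .
\]
We take $\ell$ large in terms of $\eps$, then fix any $k\geq\ell$, and then take
$n$ large. The symbols $O$, $o$ and $\Omega$ refer to $n\to\infty$. We write
$o_\ell(1)$ for a quantity that tends to~0 as $\ell\to\infty$, uniformly in $k$.
A quantity is \emph{tiny} if it is at most $e^{-\gamma\ell}$ for some $\gamma>0$
depending only on $\eps$.

In the probabilistic arguments, each clause has $k$ \emph{slots}, filled with
independent uniform literals, and its length is its number of unset slots. With
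probability bounded away from~0 no clause repeats a variable, and conditioning
on this gives $F_k(n,cn)$. Hence bounds of $o(1)$ or $e^{-\Omega(n)}$ carry over
from the slot model to $F_k(n,cn)$.

\section{Algorithm}\label{sec:alg}

The algorithm looks only at the numbers
\[
  D(y)=\sum_{\text{live }C\ni y}\min\{|C|,\ell+1\}
      =(\ell+1)d(y)-\sum_{j\leq\ell}(\ell+1-j)\,d_j(y).
\]
Put $h=\ell-3$. A live clause is \emph{visible} if its length is at most $h$, and
\emph{hidden} otherwise. The next lemma justifies these names.

\begin{lemma}\label{read}
A.a.s.\ $F_k(n,cn)$ has the following property. For every sequence of moves, the
visible clauses can be computed in polynomial time from the moves and the past
and present values of $D$.
\end{lemma}

\begin{proof}
In the variable--clause incidence graph, the expected number of subgraphs with
at most 15 vertices and more edges than vertices is $O(1/n)$. Suppose there are
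none. This has two consequences.
\begin{itemize}
\item[(S1)] A variable of a clause $C$ shares a second clause with at most one
other variable of $C$. In particular, no two clauses share three variables.
\item[(S2)] If each of three variables shares a clause with each of three
others, then one clause contains all six.
\end{itemize}
The first is immediate. For the second, cover the nine pairs by at most nine
clauses, the $i$th containing $a_i\geq1$ variables of one triple and $b_i\geq1$
of the other. Then $\sum a_ib_i\geq9$, and counting edges gives
$\sum(a_i+b_i-1)\leq6$. Unless $a_i=b_i=3$ we have
$a_ib_i\leq\frac32(a_i+b_i-1)$, with equality only if $a_i+b_i-1=4$. Since 4 does
not divide 6, some $a_i=b_i=3$.

Let $v_s$ be the variable set in move $s$. Say that a live clause
\emph{registers} in move $s$ if it contains $v_s$ and is either satisfied or
left with length at most $\ell$. Let $X_s$ be the set of literals, still unset
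after move $s$, whose value of $D$ falls in that move. These are exactly the
unset literals of the clauses that register. We claim that a set $I$ of $h$
literals is a clause shortened to length $h$ in move $s$ if and only if
\begin{quote}
$I=X_{s_1}\cap X_{s_2}\cap X_s$ for some $s_1<s_2<s$, and $D(y)$ falls by
exactly~1 in move $s$ for some $y\in I$.
\end{quote}
This proves the lemma, since a clause once known can be followed thereafter.

Suppose $C$ is shortened to lengths $h+2$, $h+1$ and $h$ in moves $s_1$, $s_2$
and $s$, leaving $I$. Then $I$ lies in the intersection. Any other literal $y$
in the intersection shares a clause other than $C$ with each of
$v_{s_1},v_{s_2},v_s$. Apply (S2) to these three variables, the variable of $y$,
and two further variables of $I$. The clause obtained must be $C$, so the
variable of $y$ lies in $C$, contradicting (S1). Also by (S1), $D$ falls by
exactly~1 for all but at most one literal of $I$.

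Conversely, suppose $I$ meets the condition. By (S2) and (S1), a single original
clause $C$ contains $v_{s_1},v_{s_2},v_s$ and all the variables of $I$. By (S1),
$C$ registers in all three moves, and every literal of $I$ belongs to $C$. So $I$
is the set of unset literals of $C$. Had move $s$ satisfied $C$, each $D(y)$ with
$y\in I$ would have fallen by at least~2.
\end{proof}

Fix a constant $b=b(\eps)\geq4$ such that $2j^2(j+1)2^{-j}\leq\eta$ for all
$j\geq b-1$, and call a live clause \emph{short} if its length is at most $b$.
Let
\[
  x=(1-\eta)\ell,\qquad N=\lfloor x\nu\rfloor,\qquad
  L=\lceil(4/\eta)\ln\ell\,\rceil .
\]
When $N$ variables remain, the algorithm splits them by index into \emph{layers}
$V_0,V_1,\dots,V_L$, where $|V_i|=\lfloor\eta\nu\rfloor$ for $i\geq1$. Thus $V_0$
contains nearly all of them. It then chooses a \emph{plan} $\sigma$, a tentative
assignment to these $N$ variables. An unset slot is \emph{green} if its literal
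is true under $\sigma$, and \emph{red} otherwise.

A live clause is \emph{safe} if it has at least two green slots, or has one
green slot and a red slot in a strictly higher layer. The red slot is a spare,
to be used if the green one is lost. A clause is \emph{urgent} if it is short,
or is visible and unsafe. To \emph{serve} an urgent clause is to set True the
literal in a lowest-layer green slot or, if there is no green slot, in a
highest-layer red slot. Ties are broken at random.

Consider a clause of length $j$ with $Y$ slots in the highest layer that it
meets. Of its $2^j$ colorings only $1+Y$ are unsafe, and typically $Y=1$. This is
the source of the factor $1/2$. The plan is drawn using weights that forbid
these colorings. For a function $w$ on $\{\pm1\}^j$ we write
$\hat w(S)=\E[w(z)z_S]$, where $z$ is uniform and $z_S=\prod_{e\in S}z_e$.

\begin{lemma}\label{weights}
Let $j\geq b-1$, let $\mathcal B\subseteq\{\pm1\}^j$ have at most $j+1$ elements,
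and let $p=|\mathcal B|2^{-j}$. There is a function $w:\{\pm1\}^j\to[0,2]$,
vanishing on $\mathcal B$, with
\[
  \E w=1,\qquad \E w^2\leq1+(1+\eta)p,\qquad
  \hat w(S)=0\ \ (|S|=1,2),\qquad |\hat w(S)|\leq2p\ \ (|S|\geq3).
\]
\end{lemma}

\begin{proof}
We seek $w=(1-\one_{\mathcal B})q$ with $q=\sum_{|S|\leq2}a_Sz_S$. The conditions
on $\hat w(S)$ for $|S|\leq2$ read $(I-\Gamma)a=e_\emptyset$, where
$\Gamma_{ST}=\E[\one_{\mathcal B}z_Sz_T]$. The matrix $\Gamma$ has order at most
$j^2$ and entries of absolute value at most $p$, so its absolute column sums are
at most $\eta/2$. Hence there is a unique solution, and
$\|a-e_\emptyset\|_1\leq\eta$. In particular $|q-1|\leq\eta$ everywhere. For
$|S|\geq3$ we have $\hat w(S)=-\E[\one_{\mathcal B}qz_S]$. Finally,
$\E w^2=\E[wq]=a_\emptyset=1+\E[\one_{\mathcal B}q]$.
\end{proof}

For a visible clause $C$, let $w_C(\sigma)$ be this function, with $\mathcal B$
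the set of unsafe colorings of $C$, evaluated at the coloring given by $\sigma$.
Let $D^*(y)$ be $D(y)$ minus the contribution of the visible clauses.

{\small
\begin{tabbing}
123\=123\=123\=\kill
{\bf Algorithm H}\\
{\em Input:} The values $D(y)$, updated after each move.\\
{\bf begin}\\
1 \> {\bf while} more than $N$ variables are unset\\
2 \>\> {\bf if} a clause is short, {\bf set} True a random literal of a random
short clause\\
3 \>\> {\bf else set} True a random unset literal\\
4 \> form the layers, and {\bf draw} $\sigma$ with probability proportional to
$\prod_{C\text{ visible}}w_C(\sigma)$\\
5 \> {\bf repeat}\\
6 \>\> {\bf if} a clause is urgent, {\bf serve} a random urgent clause\\
7 \>\> {\bf else if} more than $N/100$ variables of $V_0$ are unset,
{\bf set} a random one as in $\sigma$\\
8 \>\> {\bf else if} $D^*\not\equiv0$, {\bf set} True a literal $y$ drawn with
probability proportional to $D^*(y)$\\
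9 \>\> {\bf else set} all remaining variables as in $\sigma$ and {\bf stop}\\
{\bf end}
\end{tabbing}
}

The algorithm gives up if an empty clause appears or if the distribution in
line~4 is undefined. If it reaches line~9, all live clauses are visible and
safe, so it succeeds.

\section{Analysis}\label{sec:an}

In this section we prove Theorem~\ref{main}(a), deferring one calculation to
Section~\ref{sec:mom}. By Lemma~\ref{read} it is enough to analyze Algorithm~H in
the slot model, where we simply tell it the visible clauses.

Each of lines 2, 6 and~8 picks a slot and sets its literal True. (Line~8 picks a
slot of a hidden clause $C$ with weight $\min\{|C|,\ell+1\}$.) We say that a move
\emph{hits} the slots of live clauses that contain its variable, other than the
slot picked. We expose only the literal set and the contents of the slots hit.

Two simple facts will be used in both loops. Both remain valid if the process
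is halted at a stopping time.

\begin{itemize}
\item[(F1)] Let $\Phi\geq0$ evolve for at most $n$ moves, starting at
$O(\log n)$. Suppose that, given the past, its increment $\xi$ always has
$\E e^{|\xi|}=O(1)$, and has $\E\xi\leq-1/2$ when $\Phi>0$. Then a.a.s.\ $\Phi$ is
always $O(\log n)$, and is never positive for more than $O(\log n)$ consecutive
moves.
\item[(F2)] If, given the past, each move hits slots independently with
probability $O(1/n)$, then a.a.s.\ no clause has three slots hit within
$\ln^2n$ consecutive moves.
\end{itemize}
For (F1), Taylor's formula gives $\E e^{\lambda\xi}\leq e^{-\lambda/4}$ when
$\Phi>0$, for a small constant $\lambda>0$. Apply Markov's inequality to
$e^{\lambda\Phi}$ along each excursion from~0, and take a union bound. For (F2),
the expected number of such events is $O(n^2(\ln^2n/n)^3)$.

\paragraph{The first loop.}
Given what has been exposed, the unset slots of live clauses hold independent
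uniform unset literals. So we can generate the hits by giving each slot an
independent uniform hitting time in $\{1,\dots,n\}$ and a fair truth value.
Picking a slot only removes its clause. Therefore, when $un$ variables are
unset, the number $m_j$ of live clauses of length $j$ is at most a binomial
variable with mean
\[
  m\binom kju^j\Bigl(\frac{1-u}2\Bigr)^{k-j}
  \leq r\nu\,2^j\Pr(\Bin(k,u)=j).
\]
A.a.s.\ none of these variables exceeds its mean by more than $n^{2/3}$. As
$uk\geq x-o(1)$, it follows that $m_{b+1}/\nu$ is tiny throughout the loop.

In one move, the expected number of clauses that become short is at most
$(b+1)m_{b+1}/N+O(1/n)\leq1/2$. So (F1) applies to the number of short clauses,
and each short clause disappears within $O(\log n)$ moves. By (F2), none falls
below length $b-1$. Thus a.a.s.\ at line~4 all lengths are at least $b-1$, only
$O(\log n)$ clauses are short, and
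\begin{equation}\label{mj}
  m_j\leq(1+o(1))\,r\nu\,2^j\Pr(J=j)\quad\text{for all }j,
  \qquad\text{where } J\sim\Bin(k,x/k).
\end{equation}
We condition on a history with these properties.

\paragraph{The plan.}
In the \emph{planted model}, $\sigma$ is uniform and, given $\sigma$, the live
clauses are independent. The slots of each clause receive independent uniform
variables. Given these, its coloring has density $w_C$ with respect to the
uniform distribution if it is visible, and is uniform if it is hidden.

\begin{lemma}\label{plant}
After line~4, the joint distribution of $\sigma$ and the live clauses is within
total variation distance $o(1)$ of the planted model.
\end{lemma}

We therefore work in the planted model, and expose $\sigma$ and the layer and
color of every slot. The weights depend only on layers and colors, so the
variables in the slots remain independent and uniform in their layers. A move in
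a layer with $t$ unset variables then hits the unset slots of that layer
independently with probability $1/t$, and leaves the others independent and
uniform.

\paragraph{The second loop.}
Call a move a \emph{flip} if it sets its variable contrary to $\sigma$. Call the
moves of lines 6 and~8 \emph{extra}; every flip is extra. We halt the process if
the number of extra moves reaches $\lfloor\nu/\ell^2\rfloor$. Until then, and
before line~9, $V_0$ keeps at least $N/200$ unset variables and every layer keeps
at least $\eta\nu/2$.

\begin{lemma}\label{counts}
There is a tiny $\delta$ such that a.a.s.\ the following hold throughout the
second loop, until it ends or is halted.
\begin{itemize}
\item[(i)] At most $\ell^4\nu$ live clauses have two or fewer green slots.
\item[(ii)] At most $\delta\nu$ hidden clauses have two or fewer green slots.
\item[(iii)] At most $\delta\nu$ live clauses have length at most $b+1$.
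\item[(iv)] Once at most $N/100$ variables of $V_0$ are unset, at most
$\delta\nu$ clauses are hidden.
\end{itemize}
\end{lemma}

\begin{proof}
For each statement we may generate the hits by any mechanism with the right
conditional probabilities. We use two.

In the first, a slot carries independent uniform \emph{coins}
$\xi_1,\xi_2,\ldots\in[0,1]$. If the $i$th flip is made in its layer, which then
has $t$ unset variables, the slot is hit when $\xi_i\leq1/t$. Other moves use
separate coins. The slot is \emph{marked} if $\xi_i\leq2/(\eta\nu)$ for some
$i\leq\nu/\ell^2$, which has probability at most $1/\ell$. An unmarked green slot
stays unset while its clause is live.

In the second, a slot in $V_0$ carries a uniform \emph{rank}
$t\in\{1,\dots,|V_0|\}$, and is hit by the $t$th move made in $V_0$. It is
\emph{late} if its rank is among the last $N/200$. A late slot also stays unset
while its clause is live.

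Consider a property of a clause's initial layers, colors, coins and ranks.
Suppose it has probability at most $g(j)$ for a clause of length $j$ at line~4,
when the colors are uniform. Since $w_C\leq2$ and the clauses are independent,
\eqref{mj} shows that a.a.s.\ at most $\ell\nu\,\E[2^Jg(J)]$ clauses have the
property. To evaluate this we use, for $a>0$,
\begin{equation}\label{gf}
  \E\Bigl[\binom Ji a^{J-i}\Bigr]
  =\binom ki\Bigl(\frac xk\Bigr)^i\Bigl(1+\frac{(a-1)x}k\Bigr)^{k-i}
  \leq\frac{(ex)^i}{i!}\,e^{(a-1)x}.
\end{equation}

For (i), use coins. A clause counted in (i) began with at most two unmarked
green slots, so we may take $2^jg(j)=\sum_{i\leq2}\binom ji(1+1/\ell)^{j-i}$.
By \eqref{gf} the count is at most $3e^3\ell^3\nu$.

For (ii), multiply the same function by $\one_{j>h}\leq(1+\eta)^{j-h}$. Now
\eqref{gf} gives a polynomial in $\ell$ times
$e^{\eta x}(1+\eta)^{-\ell}\leq e^{-\eta^2\ell/2}$.

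For (iii), use ranks for the red slots in $V_0$ and coins for the rest. A slot is
neither unmarked green nor late red with probability at most $0.996/2$. So we
may take $2^jg(j)=\sum_{i\leq b+1}2^i\binom ji\,0.996^{j-i}$, and \eqref{gf} gives
a polynomial in $\ell$ times $e^{-0.004x}$.

For (iv), use ranks throughout $V_0$. A slot of a live clause can still be unset
only if it lies outside $V_0$ or has one of the last $N/100$ ranks, which has
probability at most $1/80$. With $g(j)=\binom jh80^{-h}$, and $x\leq h$,
\eqref{gf} gives $\E[2^Jg(J)]\leq(e^3/40)^h$.
\end{proof}

A service may make many clauses urgent. What keeps this under control is that
chains of services are short. Give a flip in $V_i$ the \emph{height} $2L+1-i$, and
any other move in $V_i$ the height $i$. The height of an urgent clause is that of
the move that would serve it.

\begin{lemma}\label{height}
Suppose a move of height $g$ hits exactly one slot of a safe visible clause, and
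leaves the clause live and unsafe. Then the clause has height less than $g$.
\end{lemma}

\begin{proof}
Let the move be in $V_i$. If it is not a flip, the slot hit was red. So the
clause has exactly one green slot, and the slot hit was its only one in a higher
layer. The green slot therefore lies in a layer below $i=g$.

If the move is a flip, the slot hit was green, and $g>L$. If another green slot
remains, the clause has height at most $L$. Otherwise, having been safe, it has a
red slot in a layer above $i$, so its height is less than $2L+1-i$.
\end{proof}

Let $R=\ell^6$ and $Q=R^{2L+1}$. Since $\ln Q/\ell=o_\ell(1)$, the product of $Q$
and a tiny quantity is tiny. Define
\[
  \Phi=\sum_{C\text{ urgent}}R^{\operatorname{height}(C)} .
\]
All visible clauses start safe, so initially $\Phi=O(\log n)$. We now also halt
the process if $\Phi>\sqrt n$ or if one of (i)--(iv) fails.

Consider a move of height $g$. A clause as in Lemma~\ref{height} had at most two
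green slots. By (i), the expected number of such clauses is at most
$\ell^4\nu\cdot\ell\cdot2/(\eta\nu)\leq R/4$. So they add at most $R^g/4$ to
$\Phi$ in expectation, and they add nothing if $g=0$. Any other clause whose
contribution to $\Phi$ increases is hit, and is of one of four kinds:
\begin{itemize}
\item it is hit more than once;
\item it was already urgent;
\item it had length $b+1$;
\item it had length $h+1$ and at most two green slots.
\end{itemize}
The expected number of the first two kinds is $o(1)$. That of the last two is
tiny, by (iii) and (ii). Each adds at most $Q$, so together they add at most a
tiny amount $\kappa$ in expectation.

The expected change in $\Phi$ is therefore at most $-R^g+R^g/4+\kappa\leq-1/2$ in
line~6, at most $\kappa$ in line~7, where $g=0$, and at most $Q$ in line~8. Each
execution of line~8 satisfies a hidden clause, so by (iv) there are at most
$\delta\nu$ of them. The change in $\Phi$ is at most $Q$ times one plus the number
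of slots hit, in absolute value, so it has bounded exponential moments. If $S$ is
the total number of services, Chebyshev's inequality for the martingale part of
$\Phi$ shows that a.a.s., at the end,
\[
  0\leq\Phi\leq\kappa N+Q\delta\nu-S/2+O(n^{2/3}).
\]
Hence $S/\nu$ is tiny, and the number of extra moves stays below
$\lfloor\nu/\ell^2\rfloor$. By (F1), $\Phi$ stays $O(\log n)$ and each short clause
disappears within $O(\log n)$ moves. By (F2), no clause falls below length
$b-3\geq1$. So a.a.s.\ the process is never halted and reaches line~9. This proves
Theorem~\ref{main}(a).

\section{Second Moments}\label{sec:mom}

In this section we prove Lemma~\ref{plant}. Weighting assignments so as to cancel
first-order correlations is the idea of~\cite{AP}, and passing to a planted model
follows~\cite{AC,KZ}. Our weights also cancel second-order correlations, like the
pairwise independent planted distributions studied in~\cite{FPV}. This makes the
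second-moment ratio tend to~1.

Let $Z=2^{-N}\sum_\sigma\prod_Cw_C(\sigma)$, the product being over visible
clauses. Then $Z$ is the density of the planted formula with respect to the
actual one, and the two models give $\sigma$ the same distribution conditional
on the formula. Since $\E Z=1$, it suffices to show that $\E Z^2\leq1+o(1)$.

Let $\sigma,\tau\in\{\pm1\}^N$ be independent and uniform. Let $\rho_i$ be the
average of $\sigma_v\tau_v$ over $V_i$, and let $\rho=\sum_i|V_i||\rho_i|/N$. For a
random clause of length $j$, averaging over signs and then over variables within
layers gives
\[
  \E[w_C(\sigma)w_C(\tau)]=1+f_j,\qquad
  f_j=\E\sum_{|S|\geq3}\hat w_C(S)^2\prod_{e\in S}\rho_{i(e)},
\]
where the last expectation is over the layers $i(e)$ of the slots. Thus
$\E Z^2\leq\E\exp(\sum_{j\leq h}m_jf_j)$.

Chernoff's bound, with a union over the signs of the $\rho_i$, gives
\begin{equation}\label{tail}
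  \Pr(\rho\geq a)\leq2^{L+1}e^{-N\psi(a)},\qquad
  \psi(a)=\ln2-H\bigl(\tfrac{1+a}2\bigr)\geq a^2/2,
\end{equation}
where $H$ is the binary entropy in natural units. Define $\rho_0\in(0,1)$ by
$\psi(\rho_0)=(1-\eta)\ln2$.

Suppose first that $\rho\leq\rho_0$. By Lemma~\ref{weights}, for $j\leq h$,
\[
  f_j\leq4(j+1)^24^{-j}\sum_{s\geq3}\binom js\rho^s
     \leq\ell^5\rho^3\,4^{-j}(1+\rho)^j .
\]
By \eqref{mj} and \eqref{gf},
\[
  \sum_{j\leq h}m_jf_j\leq2r\nu\ell^5\rho^3e^{-(1-\rho_0)x/2}\leq N\rho^3/8 .
\]
By \eqref{tail}, $N\rho^3\to0$ in probability and $\E e^{N\rho^2/4}=O(1)$. So
$e^{N\rho^3/8}$ is uniformly integrable, and its expectation tends to~1.

For $\rho>\rho_0$ we use $\sum_{|S|\geq3}\hat w_C(S)^2=\E w_C^2-1$. By
Lemma~\ref{weights} and \eqref{mj},
\[
  \sum_{j\leq h}m_jf_j\leq(1+\eta+o(1))\,r\nu\,(1+\E Y),
\]
where $Y$ is the number of slots in the highest layer met by a random clause of
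length $J$. Up to $o(1)$, such a clause is obtained from $k$ independent trials,
each producing a slot in $V_i$ with probability $|V_i|/n$. Using
$Y\leq1+\binom Y2$ when the highest layer is not $V_0$, we get
\begin{align*}
  \E Y&\leq1+\sum_{i=1}^L\binom k2\Bigl(\frac\eta k\Bigr)^2
      \Bigl(1-\frac{(L-i)\eta}k\Bigr)^{k-2}
      +x\Bigl(1-\frac{L\eta}k\Bigr)^{k-1}+o(1)\\
  &\leq1+\frac{\eta^2}2\sum_{i\geq0}e^{-i\eta/2}+\ell e^{-L\eta/2}+o(1)
  \ \leq\ 1+2\eta .
\end{align*}
As $2r=(1-10\eta)\ell\ln2$ and $x=(1-\eta)\ell$, this gives
$\sum_{j\leq h}m_jf_j\leq(1-5\eta)N\ln2$. By \eqref{tail}, the event $\rho>\rho_0$
contributes at most $2^{L+1}2^{-4\eta N}=o(1)$ to $\E Z^2$. \qed

\section{Upper Bound}\label{sec:up}

In this section we prove Theorem~\ref{main}(b), so now
$2r=(1+10\eta)\ell\ln2$. We first show that the heuristic has almost no influence
until about $\ell\nu$ variables remain. By the time it has set nearly half of
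these, its possible solutions lie in a few small subcubes, and clauses that it
has not seen rule out each of them.

Horizons $k$ and $k-1$ give the same information, so we may assume $\ell<k$. We
fix the heuristic's random choices, and extend it arbitrarily to the tables that
arise in the slot model. Call a live clause \emph{long} if its length exceeds
$\ell$, and call the unset slots of long clauses \emph{covered}. At each move we
reveal the contents of all slots that are not covered, and the multiset of
literals in the covered slots. This includes everything the heuristic sees.

Permuting the literals among the currently covered slots changes nothing
revealed so far. So, given the history, their arrangement is uniform; this is
our form of the invariant used in~\cite{HS,KKL}. Let $\pi$ be the empirical
distribution of these literals. In the \emph{$\pi$-model}, the covered slots are
instead filled independently from $\pi$. We use the following standard comparison.
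\begin{itemize}
\item[(C)] Partition the literals into $q$ classes. An event determined by the
classes of the covered slots has conditional probability at most $(km+1)^q$
times its probability in the $\pi$-model.
\end{itemize}
Indeed, the two models give the classes the same distribution once we condition
on the class counts, and the actual counts are the most likely of at most
$(km+1)^q$ possibilities. We shall always have $q=O(1)$, so the factor is
polynomial in $n$.

\paragraph{The early moves.}
In this section $x$ is a variable: at \emph{stage $x$} there are $N=x\nu$ unset
variables. The \emph{window} at stage $x$ is the set of lengths $j$ with
$|j-x|\leq x^{2/3}$. The \emph{weight} of a set of clauses is $\sum_C2^{-|C|}$. Let
$W(x)$ be the weight of the long clauses with lengths in the window. Call stage
$x$ \emph{typical} if $W(x)\geq(1-1/x)r\nu$ and $\pi$ is within total variation
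distance $\Delta(x)=e^{-\sqrt x}$ of the uniform distribution on unset literals.

\begin{lemma}\label{early}
There is a deterministic $x\in(\ell,(1+3\eta)\ell]$ such that stage $x$ is typical
with probability $1-e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
At the initial stage $k$ we have $W(k)=m2^{-k}$, and the condition on $\pi$ follows
from Hoeffding's inequality and a union over the $4^n$ sets of literals. If
$k\leq(1+3\eta)\ell$ we are done. Otherwise we descend from $k$ to $(1+\eta)\ell$
through $O(1)$ stages whose successive ratios lie in $[1/2,1-\eta]$, up to
rounding. It suffices to show that if stage $x$ is typical, then so is the next
stage $x'=ux$, with conditional probability $1-e^{-\Omega(n)}$. All lengths in the
window of $x'$ exceed both $\ell$ and $x'/2$.

Fix one of the at most $3^N$ partial assignments that could lead to stage $x'$,
and work in the $\pi$-model. A slot is left unset with probability at least
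$u-\Delta(x)$, and is made false with probability at least $(1-u)/2-\Delta(x)$. So
a clause whose length $j$ is in the old window survives with length $j'$ with
probability at least
\[
  (1-x^{-3})\,2^{j'-j}\Pr(\Bin(j,u)=j').
\]
The mean $uj$ lies at least $(u^{2/3}-u)x^{2/3}$ inside the new window. By
Hoeffding's inequality, $\Bin(j,u)$ misses that window with probability at most
$x^{-3}$. Hence $\E W(x')\geq(1-2x^{-3})W(x)\geq\nu$. Now $W(x')$ is a sum of
independent terms in $[0,2^{-x'/2}]$. By Chernoff's bound,
\[
  W(x')\geq(1-3x^{-3})W(x)\geq(1-1/x')\,r\nu
\]
except with probability $\exp(-x^{-6}2^{x'/2}\nu/2)\leq e^{-3N}$.

In that case at least $2^{x'/2}\nu$ slots remain covered. Given which slots are
true, false and unset, their literals are independent, with distribution $\pi$
conditioned on being unset. This is within $5\Delta(x)\leq\Delta(x')/2$ of uniform.
For each of the at most $4^N$ sets of literals, Hoeffding's inequality shows that
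its empirical frequency is within $\Delta(x')/2$ of its mean, except with
probability $e^{-3N}$. Since $3\cdot4<e^3$, a union bound and (C) finish the proof.
\end{proof}

\paragraph{Few small subcubes.}
Condition on a history that makes the stage $x$ of Lemma~\ref{early} typical, and
write $\Delta=\Delta(x)$. From now on, assignments are to the $N=x\nu$ variables
unset at this stage. Since $(1+10\eta)/(1+3\eta)>1+6\eta$, we can choose, looking
only at lengths, a set $G$ of long clauses with lengths in the window and with
weight
\[
  W=(1+6\eta)\tfrac{\ln2}2\,N+O(1).
\]
Let $N'=\lfloor(1+\eta)N/2\rfloor$. For a set $U$ of $N'$ variables, let $G[U]$
consist of the clauses of $G$ with all their variables in $U$, and let
$G_U=G\setminus G[U]$.

A \emph{test} is a rule that \emph{catches} certain clauses, and depends only on
the classes of their literals in some partition into $O(1)$ classes. We require
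that there be a list of at most $\ell$ assignments such that every clause caught is
falsified by one of them. The test has \emph{strength} $a$ if, in the $\pi$-model,
a clause of any length $j$ in the window is caught with probability at least
$a2^{-j}$.

\begin{lemma}\label{tests}
Let $a$ depend only on $\eps$, and fix a family of at most $e^{aW-\eta N}$ tests of
strength $a$. With probability $1-e^{-\Omega(n)}$, for every $U$, every test in the
family catches a clause of $G_U$.
\end{lemma}

\begin{proof}
By (C) we may work in the $\pi$-model. The number $X$ of clauses of $G$ caught by a
given test is a sum of independent indicators, with mean at least $aW$. Thus
\[
  \Pr(X\leq N/\sqrt\ell)\leq\ell^{N/\sqrt\ell}\,\E\ell^{-X}
  \leq\ell^{N/\sqrt\ell}e^{-(1-1/\ell)aW}=e^{-aW+o_\ell(1)N}.
\]
A clause of length $j$ is caught and lies in $G[U]$ with probability at most
$\ell((1+\eta)/4+\Delta)^j\leq\ell\,0.6^j\,2^{-j}$. So the number of such clauses has
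mean $\mu N$ with $\mu$ tiny. It is at least $N/\sqrt\ell$ with probability at most
$(e\mu\sqrt\ell)^{N/\sqrt\ell}\leq e^{-(a+1)N}$. Since $W\leq N$, we can take a
union bound over the tests and the at most $2^N$ sets $U$.
\end{proof}

Let $K=\lceil2/\eta\rceil$, and define $\beta\in(0,1/2)$ by $H(\beta)=\eta\ln2$. We
write $\sigma\oplus T$ for $\sigma$ with the variables of $T$ negated. Part (ii)
below is a first-moment bound on tuples of solutions, of the kind used
in~\cite{GS,BH}.

\begin{lemma}\label{cubes}
With probability $1-e^{-\Omega(n)}$, the following hold for every set $U$ of $N'$
variables.
\begin{itemize}
\item[(i)] For each solution $\sigma$ of $G_U$, there is a set of at most $N/10$
variables outside which $\sigma$ agrees with all solutions of $G_U$ within Hamming
distance $\beta N$.
\item[(ii)] There are no $K$ solutions of $G_U$ that agree outside $U$ and have
pairwise distances greater than $\beta N$.
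\item[(iii)] Every set of at least $N/4$ literals on variables of $U$ occupies at
least $N$ slots of $G[U]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $A=\ln\ell$ and $\zeta=\eta/4$. Let $\mathcal T$ be the family of sets $T$
such that $|T|\leq\beta N$ and $\sigma\oplus T$ satisfies $G_U$. Suppose its union
has more than $N/10\geq2A\nu$ elements. We construct disjoint \emph{blocks}
$B_1,B_2,\dots$ so that each $B_1\cup\dots\cup B_i$ is a union of members of
$\mathcal T$. Let $B=B_1\cup\dots\cup B_{i-1}$. If some $T\in\mathcal T$ has
$|T\setminus B|\geq\zeta\nu$, let $B_i=T\setminus B$ and call this block
\emph{single}. Otherwise, add members of $\mathcal T$ one at a time until they cover
between $\zeta\nu$ and $2\zeta\nu$ variables outside $B$. These variables form a
\emph{compound} block $B_i$. Stop as soon as the blocks have total size at least
$A\nu$. There are then at most $A/\zeta+1$ blocks.

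Call a clause \emph{eligible} if it meets some block, and the first block $B_i$ that
it meets either is single or contains exactly one of its slots. On the variables
of an eligible clause, $\sigma\oplus B_i$ agrees with $\sigma\oplus T$ for some
$T\in\mathcal T$. Indeed, for a single block take its defining set. For a compound
block take a constituent set containing the variable in that one slot.

Consider the test that catches a clause if it is falsified by $\sigma$, or if it is
eligible and falsified by $\sigma\oplus B_i$. By the above, it catches no clause of
$G_U$. It remains to check that Lemma~\ref{tests} applies to the family of all
tests given by an assignment and a sequence of blocks with these sizes and labels.

The last block has size at most $\beta N$, and the others have total size less than
$A\nu=AN/x$. So the family has at most
\[
  2^Ne^{H(\beta)N}e^{o_\ell(1)N}=2^{(1+\eta+o_\ell(1))N}
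\]
members. A clause of $j$ independent uniform literals, with $j$ in the window,
misses all blocks with probability at most $e^{-A/2}$. Suppose that the first block
it meets is compound, and condition on that block and on its first slot there. It
has another slot there with probability at most $2\zeta j/(x-A)\leq3\zeta$. Given
its variables, an eligible clause is caught for exactly two of the $2^j$ choices of
signs, and any other clause for one. So it is caught with probability at least
$(2-3\eta/4-o_\ell(1))2^{-j}$.

Classify literals by their block, if any, and their value under $\sigma$. Each class
has uniform measure at least $\zeta/(2x)$. Passing to the $\pi$-model therefore
multiplies the probability of a sequence of $j$ classes by at least
$(1-2x\Delta/\zeta)^j=1-o_\ell(1)$. Hence the tests have strength $2-\eta$. As
$(2-\eta)W\geq(1+5\eta)N\ln2$, Lemma~\ref{tests} applies.

(ii) Given $K$ assignments with these agreements and distances, let the test catch
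a clause if one of them falsifies it. By inclusion--exclusion, this happens in the
$\pi$-model with probability at least
\[
  K\bigl(\tfrac12-\Delta\bigr)^j-K^2\bigl(\tfrac{1-\beta}2+\Delta\bigr)^j
  \geq(K-1)2^{-j}.
\]
Over all $U$ there are at most $3^N2^{KN'}$ such tests, and
\[
  (K-1)W-\ln\bigl(3^N2^{KN'}\bigr)
  \geq\bigl((5\eta K-1-6\eta)\tfrac{\ln2}2-\ln3\bigr)N-O(1)\geq N .
\]
So Lemma~\ref{tests} applies with $a=K-1$.

(iii) Fix $U$ and such a set $\Lambda$. In the $\pi$-model, a clause of length $j$
lies in $G[U]$ and has its first slot in $\Lambda$ with probability at least
\[
  (1/8-\Delta)(N'/N-\Delta)^{j-1}\geq2^{-j}(1+\eta/2)^j/10 .
\]
For large $\ell$ the expected number of these clauses exceeds $20N$, so there are
fewer than $N$ with probability at most $e^{-10N}$. Apply (C) and a union bound over
the at most $8^N$ pairs $(U,\Lambda)$.
\end{proof}

\paragraph{The unseen clauses.}
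Run the heuristic until the set $U$ of unset variables has size $N'$. The clauses
of $G[U]$ are the clauses of $G$ that have not been touched since stage $x$, so they
are still long. Reveal all covered slots outside $G[U]$. This determines $G_U$ and
the multiset of literals in $G[U]$, and hence whether (i)--(iii) of
Lemma~\ref{cubes} hold for this $U$. We may assume that they do. The arrangement of
the literals in $G[U]$ is still uniform.

Among the solutions of $G_U$ that agree with the moves made so far, take a maximal
set with pairwise distances greater than $\beta N$. By (ii) it has fewer than $K$
members. By (i), all these solutions therefore lie in fewer than $K$ subcubes, each
with at most $N/10$ free variables. The subcubes are determined by what has been
revealed.

Fix one of them, and let $\Lambda$ be the set of literals on variables of $U$ that
are false throughout it. Then $|\Lambda|\geq N'-N/10\geq N/4$. By (iii), $G[U]$ has
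at least $N/k$ clauses, and $\Lambda$ occupies a fraction at least
$N/(km)=\Omega(1)$ of their slots. Apply (C) to these slots, with two classes. The
probability that no clause of $G[U]$ lies entirely in $\Lambda$ is at most
\[
  (km+1)^2\Bigl(1-\bigl(\tfrac N{km}\bigr)^k\Bigr)^{N/k}=e^{-\Omega(n)} .
\]
So with probability $1-e^{-\Omega(n)}$ none of the subcubes contains a solution of
$G$, and the heuristic's partial assignment has no satisfying extension. This
proves Theorem~\ref{main}(b). \qed

\end{document}
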